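# Corner polyhedra and the Chvátal closure: which matrices, and how many rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Campêlo and Cornuéjols proved that four relaxations of the edge formulation of the stable set problem coincide: the $\{0,1/2\}$-Chvátal closure, the Chvátal closure, the split closure and the intersection of the corner polyhedra. We characterize the integral matrices of full column rank for which this equality holds for every integral right-hand side. Each basis must have a half-integral inverse and must represent, modulo 2, a matroid with no $F_7$, $R_{10}$ or $M(K_5)$ minor. We then iterate the four closures on the edge formulation, keeping all cuts and not rescaling the $\{0,1/2\}$-cuts. At no later round do two of them agree on all graphs. On $n$ vertices, matching two split rounds can take $\Omega(n)$ Chvátal rounds, and matching two corner rounds can take $\Omega(n)$ split rounds. Three corner rounds give all clique inequalities, and hence the stable set polytope of a perfect graph.

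## 1 Introduction

Let $A$ be an integral $m\times n$ matrix of rank $n$, with rows $a_1,\dots,a_m$, and let $b\in\mathbb Z^m$. We are interested in the integral points of

$$P=\{x\in\mathbb R^n: Ax\le b\}. \tag{1}$$

We write $y=b-Ax$ for the slack vector, and $y(S)$ for $\sum_{i\in S}y_i$. The main example is the *edge formulation* of the stable set problem in a graph $G=(V,E)$,

$$-x_v\le 0\quad (v\in V),\qquad x_u+x_v\le 1\quad (uv\in E). \tag{2}$$

Whenever we use (2), the graph is simple and has no isolated vertex. The convex hull of the integral solutions of (2) is the stable set polytope $\mathrm{STAB}(G)$.

A *basis* is a set $B$ of $n$ linearly independent rows of $A$. In the language of the simplex method, these are the rows with nonbasic slacks. The basis is *feasible* if $A_B^{-1}b_B\in P$. Its *corner polyhedron* [18] is

$$\mathrm{corner}(B)=\mathrm{conv}\{x\in\mathbb Z^n: A_Bx\le b_B\}.$$

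A set $S$ of rows is a *dependency* if $\sum_{i\in S}a_i\equiv 0 \pmod 2$. It gives the $\{0,1/2\}$-*cut* [10]

$$\tfrac12\sum_{i\in S}a_ix\le\lfloor b(S)/2\rfloor . \tag{3}$$

If $b(S)$ is odd, we call $S$ *odd*, and (3) is equivalent to $y(S)\ge1$. Otherwise (3) is valid for $P$.

We compare four relaxations.

- The $\{0,1/2\}$-Chvátal closure $\mathrm{half}(A,b)$ is the set of points of $P$ that satisfy all cuts (3).
- The Chvátal closure $\mathrm{Chv}(A,b)$ is defined by the inequalities $cx\le\lfloor\delta\rfloor$, where $c$ is integral and $cx\le\delta$ is valid for $P$.
- The split closure $\mathrm{split}(A,b)$ is the intersection, over all integral $(\pi,\pi_0)$, of the convex hulls of the points of $P$ outside the strip $\pi_0<\pi x<\pi_0+1$.
- The corner closure $\mathrm{corner}(A,b)$ is the intersection of the corner polyhedra of all bases.

Andersen, Cornuéjols and Li [1] showed that the split closure of $P$ is the intersection, over all bases $B$, of the split closures of the cones $\{x:A_Bx\le b_B\}$. Hence

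$$\mathrm{corner}(A,b)\subseteq\mathrm{split}(A,b)\subseteq\mathrm{Chv}(A,b)\subseteq\mathrm{half}(A,b). \tag{4}$$

Campêlo and Cornuéjols [8] proved that these four sets are equal for (2), where they are obtained by adding the odd cycle inequalities. They treated bidirected graphs in [9], and the bounds given by the corner relaxations of (2) were studied in [13]. The last inclusion of (4) is known to be an equality more generally. Gerards and Schrijver [17] showed this for rows of $\ell_1$-norm at most 2. Appa and Kotnyek [2] showed it for integral matrices whose nonsingular square submatrices have half-integral inverses; see [15] for recent work on that class.

Our first result determines the matrices for which all of (4) collapses. Call a basis $B$ *half-integral* if $2A_B^{-1}$ is integral. Let $M_B$ be the binary matroid represented by the rows of $A_B$ modulo 2.

**Theorem 1.** *Let $A$ be an integral matrix of full column rank. The four closures in (4) are identical for every integral $b$ if and only if every basis $B$ is half-integral and $M_B$ has no $F_7$, $R_{10}$ or $M(K_5)$ minor.*

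For the edge formulation, the circuits of $M_B$ are pairwise disjoint, so the equality of [8] is a special case. The theorem also applies, for instance, whenever all bases are half-integral with determinant at most 8 in absolute value.

The other natural way to extend [8] is to repeat the closures. Let $\mathrm{half}^t(G)$, $\mathrm{Chv}^t(G)$, $\mathrm{split}^t(G)$ and $\mathrm{corner}^t(G)$ be the results of $t$ rounds, starting from (2). The first and the last depend on the system of inequalities, so we fix a convention. A $\{0,1/2\}$-round appends all cuts (3) of the current system, as written and without further division. A corner round appends the facet inequalities of all corner polyhedra of the current system, scaled to be integral. No inequality is ever removed. Since the Chvátal and split closures are monotone, the inclusions (4) hold after any number of rounds.

**Theorem 2.** *With this convention, there is a constant $\gamma>0$ such that each of the following holds for some graphs $G$ with an arbitrarily large number $n$ of vertices.*

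(a) $\mathrm{half}^t(G)\not\subseteq\mathrm{Chv}^2(G)$ *for all* $t\le\gamma\log n$.

(b) $\mathrm{split}^2(G)=\mathrm{STAB}(G)$, *but* $\mathrm{Chv}^t(G)\ne\mathrm{STAB}(G)$ *for all* $t\le\gamma n$.

(c) $\mathrm{split}^t(G)\not\subseteq\mathrm{corner}^2(G)$ *for all* $t\le\gamma n$.

*In particular, for every $t\ge2$, each of the three inclusions between the $t$-th closures is strict for some graph.*

The order of the bound in (c) is optimal, since $\mathrm{split}^n(G)=\mathrm{STAB}(G)$ by sequential convexification [3]. Linear lower bounds were known for the Chvátal rank of (2) [12] and for the split rank of other polytopes in the unit cube [14]. What (b) and (c) add is that such bounds occur for inequalities that the next stronger closure obtains in two rounds. By [8], two is the least possible number.

A third corner round gives a positive result for every graph.

**Theorem 3.** *With the same convention, $\mathrm{corner}^3(G)$ satisfies every clique inequality of $G$. Two rounds do not suffice for $K_n$ when $n\ge8$.*

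In comparison, the clique inequality of $K_n$ needs at least $\log_2(n/2)$ split rounds [5].

Section 2 describes the cone of a half-integral basis, and Section 3 decides when its corner polyhedron is given by $\{0,1/2\}$-cuts. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6, respectively.

## 2 The structure of a half-integral basis

Let $M$ be a binary matroid on a set $E$. Its *cycles* are the disjoint unions of circuits. They form a subspace of $\mathbb F_2^E$, whose orthogonal complement is the space of *cocycles*. For $\beta\in\mathbb Z^E$, call a cycle $S$ odd if $\beta(S)$ is odd, and define

$$
\begin{aligned}
D(M,\beta)&=\mathrm{conv}\{z\in\{0,1\}^E: z+\beta \text{ is a cocycle modulo }2\}+\mathbb R^E_+,\\
Q(M,\beta)&=\{y\in\mathbb R^E_+: y(S)\ge1\text{ for every odd cycle }S\}.
\end{aligned}
$$

Orthogonality gives $D(M,\beta)\subseteq Q(M,\beta)$.

Fix a basis $B$. In this section we use $y=b_B-A_Bx$ as coordinates, so that the cone $\{x: A_Bx\le b_B\}$ becomes $\mathbb R^B_+$. The cycles of $M_B$ are the dependencies contained in $B$, and its cocycles are the vectors $A_Bx \bmod 2$ with $x$ integral. Thus the $\{0,1/2\}$-Chvátal closure of the cone is $Q(M_B,b_B)$. This view of $\{0,1/2\}$-cuts is that of Caprara and Fischetti [10].

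**Lemma 1.** *If $B$ is half-integral, then $\mathrm{corner}(B)=D(M_B,b_B)$. Moreover, $|\det A_B|=2^r$, where $r=n-\operatorname{rank}M_B$ is the nullity of $M_B$.*

**Proof:** The lattice $A_B\mathbb Z^n$ contains $2\mathbb Z^B$. Hence it consists of all integral vectors that reduce to a cocycle, and its index is $2^r$. The slack vectors of the integral points of the cone are therefore the vectors $z+2u$, where $u\in\mathbb Z^B_+$, $z\in\{0,1\}^B$ and $z+b_B$ is a cocycle modulo 2. Their convex hull is $D(M_B,b_B)$. □

**Lemma 2.** *If $B$ is half-integral, the split closure of its cone is $Q(M_B,b_B)$.*

**Proof:** One inclusion follows from (4). For the other, take $y\in Q(M_B,b_B)$ and an integral $(\pi,\pi_0)$. The vector $\lambda=\pi A_B^{-1}$ is half-integral, and $\pi x=\lambda b_B-\lambda y$.

Suppose that the apex $0$ lies outside the strip. Then so does $sy$ for all large $s$, and $y$ is a convex combination of $0$ and $sy$.

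Otherwise $\lambda b_B=\pi_0+1/2$. Since $2\lambda A_B=2\pi$ is even and $2\lambda b_B$ is odd, the set $S=\{j:2\lambda_j\text{ is odd}\}$ is an odd cycle. Hence

$$s:=\sum_j2|\lambda_j|y_j\ \ge\ y(S)\ \ge\ 1 .$$

Let $y^0$ agree with $y$ where $\lambda_j=0$ and vanish elsewhere. With $e_j$ the $j$-th unit vector,

$$y=\sum_{j:\lambda_j\ne0}\frac{2|\lambda_j|y_j}{s}\left(y^0+\frac{s}{2|\lambda_j|}e_j\right).$$

This is a convex combination of points $y'\ge0$ with $|\lambda y'|=s/2\ge1/2$. All of them lie outside the strip. □

## 3 The corner polyhedron

It remains to compare $D$ with $Q$. We use a theorem of Barahona and Grötschel [4], stated here for cocycles. It rests on Seymour's characterization of the sums of circuits property [21].

> If a binary matroid has no $F_7$, $R_{10}$ or $M(K_5)$ minor, the convex hull of its cocycles is the set of $y\in[0,1]^E$ such that
> $$y(S\setminus F)+\sum_{e\in F}(1-y_e)\ge1 \tag{5}$$
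> for every circuit $S$ and every $F\subseteq S$ of odd size.

The next lemma is a form of these results of [4, 21]. We derive it in the shape that we need.

**Lemma 3.** *A binary matroid $M$ satisfies $D(M,\beta)=Q(M,\beta)$ for all $\beta$ if and only if it has no $F_7$, $R_{10}$ or $M(K_5)$ minor.*

**Proof:** Suppose that $M$ has no such minor. In the theorem above, replace $y_e$ by $1-y_e$ wherever $\beta_e$ is odd. This shows that the convex hull in the definition of $D(M,\beta)$ is described by $0\le y\le\mathbf 1$ and the inequalities (5) with $|F|+\beta(S)$ odd.

Every point of $Q(M,\beta)$ dominates a coordinatewise minimal point $y$ of that set, so it suffices to check these inequalities at such a point. By minimality, each $e$ with $y_e>0$ lies in an odd cycle $S_e$ with $y(S_e)=1$. In particular, $y\le\mathbf 1$. Inequality (5) is clear if $y_e=0$ for some $e\in F$. Otherwise let $S'$ be the symmetric difference of $S$ and all the $S_e$, $e\in F$. It is a cycle, and it is odd because $|F|+\beta(S)$ is odd. It is also the symmetric difference of $S\setminus F$ and the sets $S_e\setminus\{e\}$. Therefore

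$$1\le y(S')\le y(S\setminus F)+\sum_{e\in F}y(S_e\setminus\{e\})=y(S\setminus F)+\sum_{e\in F}(1-y_e).$$

For the converse, we first give a point $y'\in Q(M',\beta')\setminus D(M',\beta')$ for each of the three matroids $M'$.

- In $F_7$, nonempty cycles have at least 3 elements and cocycles have at most 4. Take $\beta'=\mathbf 1$ and $y'=\frac13\mathbf 1$. The coordinate sum of $y'$ is $7/3$, while it is at least 3 on $D$.
- In $M(K_5)$, nonempty cycles have at least 3 elements and cocycles have at most 6. The same choice gives $10/3$, against at least 4 on $D$.
- The matroid $R_{10}$ has 10 elements and rank 5, and its circuits and cocircuits have size 4 or 6. The vectors of odd weight thus form $2^9/2^5=16$ cosets of the cocycle space, and at most 10 of these contain a unit vector. Take $\beta'$ in another one, and $y'=\frac14\mathbf 1$. The sum is $5/2$, against at least 3 on $D$.

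Now let $M'=M/X\setminus Y$ be one of these matroids. Extend $\beta'$ by zeros to $\beta$. Extend $y'$ to $y$ by the value 0 on $X$ and 1 on $Y$. An odd cycle of $M$ either meets $Y$ or restricts to an odd cycle of $M'$. Hence $y\in Q(M,\beta)$.

If $y$ were in $D(M,\beta)$, it would dominate a convex combination of $0/1$ vectors $z$ with $z+\beta$ a cocycle. These vectors vanish on $X$. A cocycle of $M$ that vanishes on $X$ restricts to a cocycle of $M'$. We would get $y'\in D(M',\beta')$, a contradiction. □

We record a special case for later use. If $|\det A_B|=2$, then $B$ is half-integral by Cramer's rule, and $M_B$ has nullity 1. The three excluded minors have nullities 4, 5 and 6, and nullity does not increase under taking minors. Lemmas 1 and 3 then give the following.

**Corollary 1.** *If $|\det A_B|=2$, then $B$ contains exactly one nonempty dependency $S$. If $S$ is odd, then $\mathrm{corner}(B)=\{y\in\mathbb R^B_+: y(S)\ge1\}$, and $y(S)\ge1$ defines a facet.*

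## 4 The first closures

To pass from one basis to the whole system, we make the other rows irrelevant.

**Lemma 4.** *Let $B$ be a basis, let $b_B$ be integral, and let $\bar x$ satisfy $b_B-A_B\bar x\in Q(M_B,b_B)$. Then $b_B$ extends to an integral vector $b$ with $\bar x\in\mathrm{half}(A,b)$.*

**Proof:** Put $b_i=\lceil a_i\bar x\rceil+1$ for $i\notin B$. An odd dependency either lies in $B$ or contains a row whose slack at $\bar x$ is at least 1. □

We can now prove Theorem 1 in a more detailed form. The link between (i) and (ii) below is essentially due to Appa and Kotnyek [2].

**Theorem 4.** *For an integral matrix $A$ of full column rank, the following are equivalent:*

(i) *every basis is half-integral;*

(ii) $\mathrm{Chv}(A,b)=\mathrm{half}(A,b)$ *for every integral $b$;*

(iii) $\mathrm{split}(A,b)=\mathrm{half}(A,b)$ *for every integral $b$.*

*Furthermore, $\mathrm{corner}(A,b)=\mathrm{half}(A,b)$ for every integral $b$ if and only if (i) holds and no $M_B$ has an $F_7$, $R_{10}$ or $M(K_5)$ minor. In that case, if $P\neq\emptyset$, the corner polyhedra of the feasible bases have the same intersection.*

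**Proof:** Assume (i). By Lemma 2, $\mathrm{half}(A,b)$ lies in the split closure of the cone of each basis. By [1] it lies in $\mathrm{split}(A,b)$, and (iii) follows. By (4), (iii) implies (ii).

Suppose that $B$ is not half-integral. Choose $b_B\in2\mathbb Z^B$ such that $\bar x=A_B^{-1}b_B$ is not integral. No dependency in $B$ is odd, so Lemma 4 gives $b$ with $\bar x\in\mathrm{half}(A,b)$. Choose $j$ with $\bar x_j\notin\mathbb Z$, and let $\lambda$ be the vector of fractional parts of row $j$ of $A_B^{-1}$. Then $\lambda\ge0$, $\lambda A_B$ is integral and $\lambda b_B$ is not. The Chvátal cut $\lambda A_Bx\le\lfloor\lambda b_B\rfloor$ removes $\bar x$. Thus (ii) implies (i).

If (i) holds and the minors are absent, Lemmas 1 and 3 give $\mathrm{half}(A,b)\subseteq\mathrm{corner}(B)$ for every $B$. So (4) collapses. Conversely, if (4) collapses for all $b$, then (ii) holds, and hence so does (i). If some $M_B$ had an excluded minor, Lemmas 1 and 3 would give $b_B$ and a point of $Q(M_B,b_B)$ outside $\mathrm{corner}(B)$. By Lemma 4, that point lies in $\mathrm{half}(A,b)$ for some extension $b$, a contradiction.

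Finally, let $P\ne\emptyset$, and let $cx\le\delta$ be valid for $P$, with $c$ integral. By linear programming duality it is valid for the cone of some feasible basis $B$. Then $cx\le\lfloor\delta\rfloor$ is valid for $\mathrm{corner}(B)$. The intersection over the feasible bases therefore lies between $\mathrm{corner}(A,b)$ and $\mathrm{Chv}(A,b)$. □

The first class below contains the formulations of [8, 9].

**Corollary 2.** *Let $A$ be integral and of full column rank. The four closures coincide for every integral $b$ in each of the following cases:*

1. *every row of $A$ has $\ell_1$-norm at most 2;*
2. *every basis is half-integral and has $|\det A_B|\le8$, as happens when all $n\times n$ minors of $A$ lie in $\{0,\pm1,\pm2\}$;*
3. *every basis is half-integral, and $A$ consists of a matrix $A'$ with at most two odd entries per column, together with rows of the form $\pm e_j$.*

**Proof:** In case 2, each $M_B$ has nullity at most 3 by Lemma 1.

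In case 1, join two columns when some row of $A_B$ is nonzero in both. Then $A_B$ is block diagonal, with one square block per component. After sign changes of columns, the rows of a spanning tree of a component have the form $e_u-e_v$. The determinant of the block is then, up to sign, the sum of the entries of its one remaining row. So it is $\pm1$ or $\pm2$. Hence $B$ is half-integral and $M_B$ is a direct sum of matroids of nullity at most 1. The excluded minors are connected, so none of them occurs.

In case 3, form a graph whose vertices are the rows of $A'$ and a root. Represent each row of $A'$ by an edge from that row to the root. Represent $e_j$ by an edge joining the rows in which column $j$ is odd, using the root for any missing end. The dependencies among these vectors are exactly the edge cuts of the graph. A basis uses at most one row $\pm e_j$ outside $A'$ for each $j$, so $M_B$ is cographic. None of the excluded minors is cographic. □

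The constant 8 cannot be replaced by the next possible value, 16. Let $R$ have the rows $110$, $101$, $011$ and $111$. The matrix

$$A=\begin{bmatrix}I_3&0\\R&2I_4\end{bmatrix}$$

has determinant 16 and a half-integral inverse, and it represents $F_7$ modulo 2. Its split closure always equals its $\{0,1/2\}$-Chvátal closure, but its corner closure is smaller for some $b$.

## 5 The second closures

We return to the edge formulation. Apply Corollary 1 to the three edges of a triangle and the nonnegativity rows of the other vertices. It shows that every triangle inequality is appended in the first corner round. Triangle inequalities are $\{0,1/2\}$-cuts, so they are valid for the other three first closures as well.

A set in $\mathbb R^n_+$ is *down-closed* if, together with $x$, it contains every $x'$ with $0\le x'\le x$. If $cx\le\delta$ is valid for such a set, then so is $c^+x\le\delta$, where $c^+$ is the positive part of $c$. It follows by induction that $\mathrm{Chv}^t(G)$ is down-closed. The split closure also preserves this property [5, Theorem 3].

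We prove the three parts of Theorem 2 in turn.

### 5.1 Chvátal cuts and $\{0,1/2\}$-cuts

Let $k\ge2$ and $N=2k-1$. An *interval* is a set of between 1 and $k$ cyclically consecutive elements of $\mathbb Z_N$. For each interval $I$, the graph $G$ has two adjacent vertices $p_I$ and $q_I$. If $|I|\ge2$ and $j$ is the last element of $I$, the vertices $q_I$, $p_{I\setminus\{j\}}$ and $p_{\{j\}}$ form a triangle. There are no other edges, and $n=2kN=N(N+1)$. We name the variables after the vertices and put $s_I=1-p_I-q_I$.

**Lemma 5.** *The inequality*

$$\sum_{j\in\mathbb Z_N}p_{\{j\}}-\sum_{|I|\ge2}s_I\le1 \tag{6}$$

*is valid for $\mathrm{Chv}^2(G)$. It is not valid for $\mathrm{half}^t(G)$ when $3^t<N$.*

**Proof:** The triangle inequalities read $p_{I\setminus\{j\}}+p_{\{j\}}\le p_I+s_I$. Fix an interval $I$ of size $k$ and add them over its initial segments $J$ with $|J|\ge2$. Since $p_I\le1$, we get $\sum_{j\in I}p_{\{j\}}\le1+\sum_Js_J$. Adding over all $N$ intervals of size $k$ gives

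$$k\sum_jp_{\{j\}}-\sum_{|J|\ge2}s_J\le N.$$

As $s\ge0$, the left side of (6) is at most $N/k<2$ on $\mathrm{Chv}^1(G)$. Rounding gives (6).

For $\xi\in\mathbb R^N$, let $\varphi(\xi)$ be the point with $p_I=\xi(I)$ and $q_I=1-\xi(I)$. Substituting $\varphi(\xi)$ in a row of the system turns it into an integral inequality $a\xi\le r$. The rows of (2) become

$$0\le0,\qquad -\xi(I)\le0,\qquad \xi(I)\le1, \tag{7}$$

for various intervals $I$. Thus $\varphi(0)$ and all $\varphi(e_j)$ are incidence vectors of stable sets. Consequently every row, at every round, has $r\ge0$ and $a_j\le r$ for all $j$.

Put $\xi^j=e_j+e_{j+k-1}$ for $j\in\mathbb Z_N$. We claim that every row present after $t$ rounds satisfies

$$\sum_{j\in\mathbb Z_N}(a\xi^j-r)^+\le3^tr. \tag{8}$$

The only interval that contains both $j$ and $j+k-1$ is $\{j,\dots,j+k-1\}$. Hence (8) holds for (7) with $t=0$.

Consider a cut (3) made in round $t$ from rows that become $a^i\xi\le r_i$, $i\in S$. Since $\varphi$ has integral coefficients, the cut becomes $a\xi\le r$ with $a=\frac12\sum_ia^i$ integral and $r=\lfloor\frac12\sum_ir_i\rfloor$. If $r=0$, then $a\le0$ and (8) is clear. If $r\ge1$, then $\sum_ir_i\le3r$. For integral $\xi$ we have

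$$a\xi-r=\Big\lceil\tfrac12\sum_i(a^i\xi-r_i)\Big\rceil\le\sum_i(a^i\xi-r_i)^+ .$$

So the left side of (8) is at most $3^{t-1}\sum_ir_i\le3^tr$, and the claim follows.

The average of the $\xi^j$ is $\bar\xi=(2/N)\mathbf 1$. By (8), every row has $a\bar\xi\le(1+3^t/N)r$. Hence $\varphi\big(\bar\xi/(1+3^t/N)\big)$ lies in $\mathrm{half}^t(G)$. At this point the left side of (6) is $2/(1+3^t/N)$, which exceeds 1 when $3^t<N$. □

This proves Theorem 2(a).

### 5.2 Split cuts and Chvátal cuts

There is a constant $h\in(0,1]$ with the following property [6]. For arbitrarily large $N$, some simple cubic graph $H$ on $N$ nodes has at least $h|W|$ edges leaving each set $W$ of at most $N/2$ nodes. Such a set spans at most $(3-h)|W|/2$ edges. Put $\rho=2/(3-h)$, so that $2/3<\rho\le1$. Then

$$\text{every set $F$ of at most $N/4$ edges of $H$ covers at least $\rho|F|$ nodes.} \tag{9}$$

Assume $N\ge8$. The graph $G$ has a vertex $(v,e)$ for each incidence of a node $v$ and an edge $e$ of $H$, a vertex $u_e$ for each edge $e$, and one more vertex $w$. Its edges are those of the triangles

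$$T_v=\{(v,e):e\ni v\},\qquad T_e=\{(v,e),(v',e),u_e\}\quad(e=vv'),$$

and the edges $wu_e$. Thus $n=9N/2+1$.

Each vertex other than $w$ lies in exactly one $T_e$ and in at most one $T_v$. So the system $x\ge0$, $x(T_v)\le1$, $x(T_e)\le1$ is totally unimodular, and it describes $\mathrm{STAB}(G-w)$.

**Lemma 6.** $\mathrm{split}^2(G)=\mathrm{STAB}(G)$.

**Proof:** Let $x\in\mathrm{split}^1(G)$. Its restriction to $G-w$ is a convex combination of stable sets. If $x_w=0$, this shows $x\in\mathrm{STAB}(G)$. If $x_w=1$, these stable sets avoid every $u_e$, and $w$ can be added to each of them. So the split on $x_w$ leaves only points of $\mathrm{STAB}(G)$. □

Let $x^*$ have the value $(1+\rho)/4$ at each $u_e$, and $1/4$ at all other vertices.

**Lemma 7.** *For every set $U$ of at most $N/4$ vertices, some point of $\mathrm{STAB}(G)$ agrees with $x^*$ on $U$.*

**Proof:** Let $F$ be the set of edges $e$ of $H$ such that $T_e$ meets $U$. Then $|F|\le N/4$, so (9) applies to all subsets of $F$. By the fractional form of Hall's theorem, there is a vector $f\ge0$, supported on the incidences of $F$, with $f(T_e)=\rho$ for $e\in F$ and $f(T_v)\le1$ for all $v$.

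Let $x^1$ be $f$, completed with the value 1 at $w$. It vanishes at each $u_e$, so it lies in $\mathrm{STAB}(G)$. Define $x^0$ by

$$x^0_{(v,e)}=\frac{1-f_{(v,e)}}3,\qquad x^0_{u_e}=\frac{1+\rho}3\qquad(e\in F),$$

with zeros elsewhere. Then $x^0\ge0$, $x^0(T_v)\le1$ for all $v$, and $x^0(T_e)=1$ for $e\in F$. So $x^0\in\mathrm{STAB}(G)$. The point $\frac14x^1+\frac34x^0$ agrees with $x^*$ at $w$ and on every $T_e$ with $e\in F$. □

The next proof uses the shrinking argument of Chvátal, Cook and Hartmann [12].

**Lemma 8.** *If $1-16t/N>12/(10+3\rho)$, then $\mathrm{Chv}^t(G)\ne\mathrm{STAB}(G)$.*

**Proof:** Put $\theta_t=1-16t/N$. We show that $\theta_tx^*\in\mathrm{Chv}^t(G)$ as long as $\theta_t\ge0$. For $t=0$, apply Lemma 7 to each edge of $G$.

Let $cx\le\delta$ be valid for $\mathrm{Chv}^{t-1}(G)$, with $c$ integral. As this set is down-closed, we may assume $c\ge0$. If $c$ has at most $N/4$ nonzero entries, Lemma 7 gives $cx^*\le\lfloor\delta\rfloor$. Otherwise $cx^*\ge N/16$, and so

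$$\theta_t\,cx^*\le\theta_{t-1}\,cx^*-1\le\delta-1 .$$

In both cases $\theta_tx^*$ satisfies the cut.

The $3N/2$ triangles $T_e$ partition $V\setminus\{w\}$, and the $N$ triangles $T_v$ partition the non-neighbors of $w$. Hence

$$x(V\setminus\{w\})+\frac N2x_w\le\frac{3N}2$$

is valid for $\mathrm{STAB}(G)$. At $\theta_tx^*$ the left side equals $\theta_t(10+3\rho)N/8$, which exceeds $3N/2$ under the hypothesis. □

Since $\rho$ is a constant greater than $2/3$, Lemmas 6 and 8 prove Theorem 2(b).

### 5.3 Corner polyhedra and split cuts

Let $H$ be any graph without isolated vertices, and let $\alpha(H)$ be its stability number. Build $G$ from $H$ by replacing each edge $e=uv$ with a 5-cycle $z^e_1,\dots,z^e_5$ of new vertices. Join $u$ to $z^e_1$ and $z^e_2$, and join $v$ to $z^e_3$ and $z^e_4$. We name the new variables after their vertices and write $Z_e=z^e_1+\dots+z^e_5$.

**Lemma 9.** *The inequality*

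$$x(V(H))+3\sum_{e\in E(H)}Z_e\le\alpha(H)+6|E(H)| \tag{10}$$

*is valid for $\mathrm{corner}^2(G)$. If it is valid for $\mathrm{split}^t(G)$, then $x(V(H))\le\alpha(H)$ is valid for $\mathrm{split}^t(H)$.*

**Proof:** Take the rows $-x_v\le0$ for $v\in V(H)$ and, for each $e=uv$, the rows

$$z^e_1+z^e_2+x_u\le1,\quad z^e_2+z^e_3\le1,\quad z^e_3+z^e_4+x_v\le1,\quad z^e_4+z^e_5\le1,\quad z^e_5+z^e_1\le1 .$$

They are all present after one corner round. They form a basis, because the incidence matrix of a 5-cycle is nonsingular.

Consider an integral solution of these rows and put $k_e=2-Z_e$. Adding the five rows of $e$ gives $x_u+x_v\le1+2k_e$, so $k_e\ge0$. If $k_e\ge1$, then $x_u+x_v\le3k_e$. On the vertices of $H$ that meet no edge with $k_e\ge1$, the vector $x$ is the incidence vector of a stable set. Thus $x(V(H))\le\alpha(H)+3\sum_ek_e$, which is (10).

Let $\varphi$ extend $x\in\mathbb R^{V(H)}$ by $z^e=(0,\,1-x_u,\,x_u,\,0,\,1)$ for $e=uv$. It sends solutions of (2) for $H$ to solutions of (2) for $G$. Since $\varphi$ is affine with integral coefficients, the preimage of a split strip is a split strip or is empty. By induction, $\varphi(\mathrm{split}^t(H))\subseteq\mathrm{split}^t(G)$. Every point $\varphi(x)$ has $Z_e=2$ for all $e$, and the second statement follows. □

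The basis in this proof consists of nonnegativity and maximal clique inequalities, which define facets of $\mathrm{STAB}(G)$. So the lemma also holds if redundant rows are discarded between rounds.

We now need graphs $H$ with linearly many edges for which $x(V(H))\le\alpha(H)$ has linear split rank. We obtain them from systems of $\ell=\Delta N$ equations modulo 2 in $N$ variables, with three variables in each equation. For suitable constants $\Delta$ and $\varepsilon>0$ and all large $N$, there is such a system with the following properties.

1. No assignment satisfies more than $2\ell/3$ equations.
2. At most $9\Delta^2N$ pairs of equations share a variable.
3. Let $\mathcal E$ be the smallest set of equations that contains the system and $0=0$, and contains the sum of two of its members whenever that sum has at most $\varepsilon N$ variables. Then $0=1$ is not in $\mathcal E$.

Indeed, choose the equations independently and uniformly at random. For large $\Delta$, property 1 holds with probability $1-o(1)$ by the Chernoff and union bounds. Property 2 holds with probability at least $1/2$ by Markov's inequality. Property 3 holds with probability $1-o(1)$, for some $\varepsilon=\varepsilon(\Delta)>0$, by the linear width lower bound for random 3-XOR; see Schoenebeck [20].

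Let $H$ be the conflict graph [16] of the system. Its vertices are the pairs $(C,a)$, where $C$ is an equation and $a$ is one of the four assignments to its variables that satisfy it. Two vertices are adjacent if they disagree on a variable. This graph has $O(N)$ edges and no isolated vertex, and $\alpha(H)\le2\ell/3$.

The local distributions in the next proof are those of [20]. The induction on partial assignments follows the pattern of [7].

**Lemma 10.** *If $3(16t+2)\le\varepsilon N$, then $\mathrm{split}^t(H)$ contains a point with coordinate sum $3\ell/4$.*

**Proof:** Let $\mathcal T$ be a set of at most $\varepsilon N/3$ equations of the system. The members of $\mathcal E$ that involve only variables of $\mathcal T$ are closed under addition and do not include $0=1$. Their solutions, as assignments to the variables of $\mathcal T$, form a nonempty affine space $L(\mathcal T)$. The equations valid on $L(\mathcal T)$ are exactly those members of $\mathcal E$. Hence, for two such sets $\mathcal T\subseteq\mathcal T'$, the projection of $L(\mathcal T')$ is $L(\mathcal T)$, and the uniform distribution projects to the uniform distribution.

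Suppose that $3(|\mathcal T|+1)\le\varepsilon N$ and $\sigma\in L(\mathcal T)$. Let $\mu^\sigma(C,a)$ be the probability that a uniform extension of $\sigma$ in $L(\mathcal T\cup\{C\})$ agrees with $a$. The restriction of this extension to $C$ is uniform on an affine space with at most four points. So $\mu^\sigma(C,a)$ is either 0 or at least $1/4$, and it is 0 or 1 when $C\in\mathcal T$. Define

$$p^{\mathcal T,\sigma}(C,a)=\begin{cases}\mu^\sigma(C,a),&C\in\mathcal T,\\ \frac34\mu^\sigma(C,a),&C\notin\mathcal T.\end{cases}$$

We prove by induction on $t$ that

$$3(|\mathcal T|+16t+2)\le\varepsilon N\quad\Longrightarrow\quad p^{\mathcal T,\sigma}\in\mathrm{split}^t(H). \tag{11}$$

The lemma is the case $\mathcal T=\emptyset$. For $t=0$, adjacent vertices $(C,a)$ and $(C',a')$ are disjoint events in $L(\mathcal T\cup\{C,C'\})$, so the edge inequalities hold.

Let $t\ge1$, write $p=p^{\mathcal T,\sigma}$, and fix an integral $(\pi,\pi_0)$. We must express $p$ as a convex combination of points of $\mathrm{split}^{t-1}(H)$ outside the strip. Put

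$$J=\{(C,a): C\notin\mathcal T,\ \mu^\sigma(C,a)>0,\ \pi(C,a)\ne0\}.$$

Choose $J_0\subseteq J$ of size $\min\{|J|,16\}$. Let $\mathcal T'$ consist of $\mathcal T$ and the equations that occur in $J_0$, and let $W$ be the set of vertices $(C,a)$ with $C\in\mathcal T'\setminus\mathcal T$.

Let $\tau$ be a uniform extension of $\sigma$ in $L(\mathcal T')$, so that $\mathbb E\,\mu^\tau=\mu^\sigma$. By induction, each $p^{\mathcal T',\tau}$ lies in $\mathrm{split}^{t-1}(H)$, and so does their mean $q$. We have $q=\frac43p$ on $W$ and $q=p$ elsewhere. As $\mathrm{split}^{t-1}(H)$ is down-closed, it contains every point between 0 and $q$, including $p$. We may therefore assume that $p$ lies in the strip.

Suppose that $|J|\ge16$. Let $d$ equal $\frac1{16}\operatorname{sign}\pi$ on $J_0$ and 0 elsewhere. On $J_0$ we have $p\ge3/16$ and $q-p\ge1/16$, so $0\le p\pm d\le q$. Also $\pi d\ge1$. Hence $p+d$ and $p-d$ lie in $\mathrm{split}^{t-1}(H)$ and outside the strip, and $p$ is their midpoint.

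Suppose that $|J|<16$. Each vertex in the support of $\pi$ either belongs to an equation of $\mathcal T'$, or has $\mu^\sigma=0$ and hence $\mu^\tau=0$. So $p^{\mathcal T',\tau}$ is integral on the support of $\pi$. The same holds for the point $\hat p^{\,\tau}$ obtained from it by setting the coordinates in $W$ to zero. Both points lie in $\mathrm{split}^{t-1}(H)$ and outside the strip, and

$$p=\mathbb E\left[\tfrac34\,p^{\mathcal T',\tau}+\tfrac14\,\hat p^{\,\tau}\right].$$

This proves (11). □

Apply Lemma 9 to this graph $H$. The resulting graph $G$ has $\Theta(N)$ vertices. Since $3\ell/4>\alpha(H)$, inequality (10) is not valid for $\mathrm{split}^t(G)$ when $3(16t+2)\le\varepsilon N$. This proves Theorem 2(c). The last sentence of Theorem 2 follows by taking $n$ large, since each $t$-th closure with $t\ge2$ lies in the corresponding second closure.

## 6 The third corner closure

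The second round supplies odd wheel inequalities, and the third combines them. Some of these inequalities may be redundant after the second round, so here it matters that all cuts are kept.

**Lemma 11.** *Let $R$ be the vertex set of a cycle of length $2r+1$ in $G$, and let $v\notin R$ be adjacent to all of $R$. The inequality $x(R)+rx_v\le r$ is present, up to scaling, after two corner rounds.*

**Proof:** Take the $2r+1$ triangle inequalities formed by $v$ and an edge of the cycle, and the rows $-x_u\le0$ for $u\notin R$. They form a basis of determinant $\pm2$. The triangles and the row $-x_v\le0$ add up to $2x(R)+2rx_v\le2r+1$, so they form an odd dependency. Corollary 1 applies. □

The next argument looks at a positive coordinate of a violating point. It is reminiscent of the derivation of clique inequalities by the semidefinite operator of Lovász and Schrijver [19].

**Lemma 12.** *For every clique $W$ of $G$, the inequality $x(W)\le1$ is valid for $\mathrm{corner}^3(G)$.*

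**Proof:** Let $q=|W|$. One round suffices if $q\le3$. If $q$ is 4 or 5, the triangle inequalities give $x(W)\le q/3<2$, so the inequality is valid for $\mathrm{Chv}^2(G)$.

Let $q\ge6$ be even, and put $r=(q-2)/2\ge2$. Lemma 11 with $R=W\setminus\{v\}$ gives the rows

$$x(W)+(r-1)x_v\le r\qquad(v\in W).$$

Their matrix has the eigenvalues $q+r-1$ and $r-1$. Together with the rows $-x_u\le0$, $u\notin W$, they therefore form a basis. An integral point with $x(W)\ge2$ has $x_v\ge1$ for some $v\in W$, and it violates the row of $v$. So $x(W)\le1$ is valid for the corner polyhedron.

Let $q\ge7$ be odd, put $r=(q-3)/2\ge2$, and let $s$ be a cyclic permutation of $W$. Lemma 11 with $R=W\setminus\{v,s(v)\}$ gives the rows

$$x(W)+(r-1)x_v-x_{s(v)}\le r\qquad(v\in W). \tag{12}$$

Their matrix is circulant. Its eigenvalues are $q+r-2$ and the numbers $r-1-\omega$ with $\omega^q=1$, $\omega\ne1$. None of them is zero, so we again obtain a basis.

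Suppose that an integral solution of (12) has $x(W)\ge2$, and let $k\ge1$ be its largest coordinate on $W$. If $x_v=k$, then

$$x_{s(v)}\ge2+(r-1)k-r=k+(r-2)(k-1)\ge k .$$

Hence all coordinates on $W$ equal $k$. Then (12) reads $(q+r-2)k\le r$, which is false. □

**Lemma 13.** *If $n\ge8$, then $\mathrm{corner}^2(K_n)\ne\mathrm{STAB}(K_n)$.*

**Proof:** By [8, Theorem 2], the system after one round consists of nonnegativity, edge and odd cycle inequalities. For $u\ne v$, the point $e_u+e_v$ violates only the edge inequality of $uv$ and the triangle inequalities that contain $uv$. A basis of this system therefore excludes at most $3n<\binom n2$ of these points. So $x(V)\le1$ is valid for none of its corner polyhedra. This inequality defines a facet of the full-dimensional polytope $\mathrm{STAB}(K_n)$, so it must occur in any finite description of that polytope. □

Lemmas 12 and 13 prove Theorem 3.

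We end with a counterpart of the last corollary of [8]. There, one round gives $\mathrm{STAB}(G)$ exactly when nonnegativity, edge and odd cycle inequalities describe it. With three rounds, edges can be replaced by arbitrary cliques. Nonnegativity and clique inequalities describe the stable set polytope of every perfect graph [11].

**Corollary 3.** *Let $G$ have no isolated vertex, and suppose that $\mathrm{STAB}(G)$ is described by nonnegativity, clique and odd cycle inequalities, as it is when $G$ is perfect. Then three corner rounds, with all cuts kept, give $\mathrm{STAB}(G)$. The number three is best possible for this class, while no fixed number of split rounds suffices.*
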